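# Balanced Sampling and the Value of Workload Slack in Online Task Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of $T$ prediction tasks to $A$ agents with target workload shares. Tasks and agent performance form an arbitrary sequence fixed in advance, and only the chosen agent's reward is observed. The benchmark is the best of $N$ given policies among those whose workloads stay within a known distance $b$ of target. The learner may never put an agent more than $b+S$ tasks above target. For every slack $S$ above a threshold of order $\log A\log(AT)$, we obtain expected regret

$$O\Big(\sqrt{AT\log N}+\min\Big\{\sqrt{AbT\log N},\ \frac{Ab^2\log N}{S}\,e^{-cS/(b\sqrt{\log N})}\Big\}\Big).$$

For even $A$, equal shares, $N\ge A$ and $T\gtrsim Ab\log N\log T$, this is optimal up to constants (including $c$) and a factor $\sqrt{\log A}$ in the first term. The main tool is an unbiased sampler that, with high probability, keeps realized workloads within $O(\log A\log(AT))$ of the cumulative assignment probabilities, even though these probabilities adapt to the feedback it releases.

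**Keywords:** Task assignment; Capacity constraints; Adversarial bandits; Online rounding

## 1 Introduction

A hospital that divides scans among radiologists and a prediction model does not receive independent cases from a fixed population. The case mix changes over the day and the year, and so does the accuracy of each reader. Workload limits apply throughout.

Wu, Kher and Smyth (2026) formalized such problems by giving each agent a target share of the tasks and penalizing over-assigned agents through virtual queues. With penalty $\eta$, their rule has overload $O(A/\eta)$ and regret at most $\eta T$ plus a learning term. They cite distribution shift as a reason to learn online and leave evolving expertise to future work. Their regret analysis needs i.i.d. contexts and fixed expertise. We ask what can be guaranteed without either assumption.

A natural benchmark is the best policy whose own workloads fluctuate by at most $b$. The design question is then how much additional fluctuation, or **slack**, a learner needs in order to match that policy.

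There are two obstacles. First, queue prices can chase a changing case mix, and the queue rule can have linear regret even when it knows all rewards. Second, learning from bandit feedback on arbitrary sequences requires randomization. Independent sampling alone moves workloads by order $\sqrt T$, and steering them back biases the assignments.

We make three contributions, all for sequences that do not react to the learner:

- **Balanced sampling.** We round adaptively chosen assignment probabilities with no bias and logarithmic workload error, at the price of withholding half of the feedback (Theorem 3). The dependence on $T$ is optimal for samplers of this kind.
- **The value of slack.** We bound regret at every slack above a logarithmic threshold, with $A$ hard constraints enforced in every round under bandit feedback (Theorem 1). For an even number of equal-capacity agents and long horizons, we match the cost of the constraints from below (Theorem 2).
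- **A separation.** With two agents and tolerance $2b$, periodic arrivals force linear regret on the queue rule for every admissible $\eta\le1/2$ (Proposition 5).

## 2 Optimal Regret and Workload Tolerance

This section defines the problem and states the regret bounds. Section 3 gives the algorithms. Logarithms are natural unless marked otherwise.

### 2.1 Tasks, Agents, and Policies

There are $A\ge2$ agents with capacities $\alpha\in\Delta_A$, the probability simplex. Contexts $x_t$ and reward vectors $r_t\in[0,1]^A$, for $t=1,\dots,T$ with $T\ge2$, are fixed before the interaction and are otherwise arbitrary. In round $t$ the learner sees $x_t$, selects $a_t$, and observes $r_{t,a_t}$.

The learner is given $N\ge2$ policies. Policy $i$ maps $x_1,\dots,x_t$ to a distribution $\xi_{t,i}\in\Delta_A$. With $e_a$ the $a$-th unit vector, the workload deviations of the learner and of policy $i$ are

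$$D_t=\sum_{t'\le t}(e_{a_{t'}}-\alpha),\qquad z_{t,i}=\sum_{t'\le t}(\xi_{t',i}-\alpha).$$

**Definition (Balance, Tolerance, and Regret).** Fix $b\ge1$. Policy $i$ is **$b$-balanced** on a sequence if $\|z_{t,i}\|_\infty\le b$ for all $t$. A learner has **tolerance** $B$ if, on every sequence, $D_{t,a}\le B$ holds surely for all $t$ and $a$. Its **slack** is $S=B-b$, and its **regret** is

$$R_T=\max_{i\ b\text{-balanced}}\ \sum_{t=1}^T\langle \xi_{t,i},r_t\rangle-\mathbb E\sum_{t=1}^T r_{t,a_t}.$$

The learner knows $T$, $b$ and $S$, but not which policies will turn out to be balanced. If none is, the regret bounds are vacuous.

### 2.2 Optimal Regret with Hard Capacity Constraints

Define

$$\beta=b\sqrt{\log N},\qquad P_c(S)=\min\Big\{\sqrt{AbT\log N},\ \frac{A\beta^2}{S}e^{-cS/\beta}\Big\},$$

$$\Gamma=8(\log_2A+2)\log(16AT^3)+1.$$

**Theorem 1 (Regret with Hard Tolerance).** For any capacities, any class of $N$ policies and any $S\ge2\Gamma+6$, there is a learner with tolerance $b+S$ that satisfies, on every sequence,

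$$R_T\le\sqrt{7AT\log N}+40\,P_{1/40}(S)+1.$$

The proof is in Appendix B. The first term has the order of the Exp4 bound, which holds without constraints (Auer et al., 2002). The second is the cost of the constraints. It is flat for small slack, then falls as $1/S$, and falls exponentially once $S$ exceeds $\beta$. All three regimes are unavoidable.

**Theorem 2 (Lower Bounds).** There are absolute constants $c,C>0$ such that the following holds. Let $A$ be even, $\alpha_a=1/A$ for all $a$, and $T\ge CAb\log N\log T$.

(a) If $0<S\le\beta\log T$, there is a class of $N$ policies for which every learner with tolerance $b+S$ has $R_T\ge c\,P_C(S)$ on some sequence. This holds even if the learner sees $r_t$ before choosing $a_t$.

(b) If $N\ge A$, there is a class of $N$ policies for which every learner has $R_T\ge c\sqrt{AT\log N/\log A}$ on some sequence.

The proof is in Appendix C. The restriction on $S$ in (a) loses nothing, since $P_C(S)\le1$ beyond it.

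**Two-agent case.** Take two agents with equal capacities, a fixed $N$, and $b=T^\gamma$. The theorems give the slack required for $O(\sqrt T)$ regret over all classes and sequences:

| Benchmark fluctuation | Required slack |
|---|---|
| $0\le\gamma\le1/4$ | $O(\log T)$ |
| $1/4<\gamma\le1/2$ | $\Theta(b^2/\sqrt T)$ |
| $1/2<\gamma<1$ | $\Theta(b\log T)$ |

For $0<\gamma<1/2$, the learner thus attains the unconstrained rate with tolerance $(1+o(1))b$, far below the fluctuation caused by independent sampling.

## 3 Online Learning with Hard Agent Capacities

The learner has two parts. The first chooses probabilities $u_t\in\Delta_A$ and controls the fractional deviation $F_t=\sum_{t'\le t}(u_{t'}-\alpha)$. The second is a sampler that turns $u_t$ into an agent $a_t$ and a **report** $o_t\in\{a_t,\bot\}$. If $o_t=\bot$, the first part is told neither the agent nor the reward.

### 3.1 Choosing Assignment Probabilities

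Whenever a recommendation $\xi_{t,i}$ would make $\|z_{t,i}\|_\infty>b$, we replace it by $\alpha$. This leaves balanced policies unchanged, so from now on all policies are balanced. Let $\Xi_t$ and $Z_t$ be the matrices with columns $\xi_{t,i}$ and $z_{t,i}$.

We penalize $F_t-Z_tp$, the workload in excess of that of a mixture $p\in\Delta_N$ of the policies. This excess does not change while the learner follows $p$, however irregular the arrivals are.

Fix $s>0$ and an integer $\kappa\ge0$, and put

$$h=3b+1+s+\frac{\beta^2}{s},\qquad \tau_0=\sqrt{\frac{(2A+3)T}{2\log N}},\qquad \varphi(x)=\int_{-\infty}^x\min\Big\{1,\frac{[y-1]_+}{s}\Big\}\,dy.$$

Each agent has a tier $n_a\in\{0,\dots,\kappa\}$, initially $0$, and a weight $\Lambda_a=2^{n_a-\kappa}$. The current tiers define a penalty and a temperature,

$$\psi(H)=\sum_a\Lambda_a\varphi(H_a-hn_a),\qquad \tau=\tau_0+\frac{b^2}{s}\sum_a\Lambda_a.$$

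Let $\mathrm{Ent}$ be Shannon entropy and $\hat L_t\in\mathbb R^N$ the cumulative loss estimates, with $\hat L_0=0$. Using the tiers at the end of round $t$, define

$$G_t(p)=-\langle p,\hat L_t\rangle+\psi(F_t-Z_tp)+\tau\,\mathrm{Ent}(p).$$

The penalty is convex, but the temperature is high enough to make $G_t$ concave.

**Algorithm 1 (round $t$).**

1. Let $p_t$ maximize $G_{t-1}$ over $\Delta_N$. Set $H_t=F_{t-1}-Z_{t-1}p_t$ and $v_t=\Xi_tp_t$.
2. Call agent $a$ *blocked* if $n_a=\kappa$ and $H_{t,a}\ge h\kappa+s+2$. Let $m_t$ be the mass of $v_t$ on blocked agents. Obtain $u_t$ by moving this mass to an agent with $H_{t,a}\le0$. One exists because $\sum_aH_{t,a}=0$.
3. Pass $u_t$ to the sampler. Set $\hat\ell_{t,a}=2(1-r_{t,a})/u_{t,a}$ if $o_t=a$, and $\hat\ell_{t,a}=0$ otherwise. Set $\hat L_t=\hat L_{t-1}+\Xi_t^\top\hat\ell_t$.
4. For each $a$ with $n_a<\kappa$ and $F_{t,a}\ge h(n_a+1)$, increase $n_a$ by one.

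For small slack we use a **plain variant**. It has no tiers, sets $\psi\equiv0$ and $\tau=\sqrt{3AbT/\log N}$, and blocks agent $a$ when $H_{t,a}\ge2$.

### 3.2 Enforcing Capacities on Realized Assignments

Online rounding schemes keep their errors small by maintaining an internal state. A bandit learner's observations carry information about that state, so its later probabilities become correlated with it. This invalidates the usual proofs of unbiasedness. Our sampler chooses which rounds to report so that the reports carry no information about its current state.

**Theorem 3 (Balanced Sampling).** Suppose each $u_t$ is a fixed function of $o_1,\dots,o_{t-1}$, and let $\mathcal F_t=\sigma(o_1,\dots,o_t)$. Algorithm 2 satisfies:

(a) $\Pr(a_t=a\mid\mathcal F_{t-1})=u_{t,a}$.

(b) $\Pr(o_t=a\mid\mathcal F_{t-1})=u_{t,a}/2$.

(c) With probability at least $1-1/T$, $\ \max_{t\le T}\big\|\sum_{t'\le t}(e_{a_{t'}}-u_{t'})\big\|_\infty\le\Gamma$.

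For any sampler satisfying (b), with $A=2$ and $u_t\equiv(\frac12,\frac12)$, the maximum in (c) is $\Omega(\log T)$ with probability tending to one.

Let $K=\lceil\log_2T\rceil$, $\omega_k=\min\{1,A2^{-k}\}$ and $\bar\omega=\log_2A+2$, so that $\sum_{k\ge1}\omega_k\le\bar\omega$. The sampler keeps private registers $W^{k,j}\in\mathbb R^A$ for $1\le k\le K$ and $0\le j\le3K$. They start independently, with densities

$$\nu_{k,j}(w)\propto e^{-\|w\|_1/\sigma_{k,j}},\qquad \sigma_{k,0}=2\bar\omega,\qquad \sigma_{k,j}=2\omega_k\ \ (j\ge1).$$

**Algorithm 2 (input $u\in\Delta_A$).**

1. Draw $U$ uniformly from $[0,1)$ and set $\theta^K_a=\lfloor 2^K\sum_{a'\le a}u_{a'}+U\rfloor-\lfloor 2^K\sum_{a'<a}u_{a'}+U\rfloor$.
2. For $k=K,\dots,1$:
   - Let $g_k$ have alternating entries $+1,-1$ at the coordinates where $\theta^k$ is odd, and zeros elsewhere. Put $w_k=2^{-k}g_k$.
   - Try $j=0,1,\dots,3K$ in turn. Draw a uniform sign $\epsilon$ and accept with probability $\min\{1,\nu_{k,j}(W^{k,j}+\epsilon w_k)/\nu_{k,j}(W^{k,j})\}$. At the first acceptance, add $\epsilon w_k$ to $W^{k,j}$, set $\epsilon_k=\epsilon$, and stop trying.
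   - If every try is rejected (a *failure*), draw $\epsilon_k$ uniformly.
   - Set $\theta^{k-1}=(\theta^k+\epsilon_kg_k)/2$.
3. Assign the task to the agent $a$ with $\theta^0=e_a$.
4. If every level accepted at $j=0$, report $a$ with probability $1/(2\rho)$, where $\rho=\prod_k\min\{1,\nu_{k,0}(W^{k,0}_{\rm old})/\nu_{k,0}(W^{k,0}_{\rm new})\}$. In all other cases report $\bot$.

The sampler also applies to other learners.

**Corollary 4 (Black-Box Use).** Suppose a contextual bandit algorithm has expected regret at most $R$ against a map $\phi$ from contexts to $\Delta_A$, on every fixed sequence of length at most $T$. Pass its probabilities to Algorithm 2, and update its state only on reported rounds. On every fixed sequence of length $T$, the result has expected regret at most $2R$ against $\phi$ and satisfies Theorem 3(c).

For example, if the algorithm always gives an agent probability at least $v$, then with probability $1-1/T$ that agent receives at least $v|I|-2\Gamma$ tasks in every interval $I$. Both results are proved in Appendix A.

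## 4 Comparison with the Virtual-Queue Rule

Given exact rewards, the rule of Wu et al. selects $\arg\max_a\{r_{t,a}-\eta Q_{t,a}\}$, where $Q_1=0$ and $Q_{t+1}=[Q_t+e_{a_t}-\alpha]_+$.

**Proposition 5 (Periodic Arrivals).** Let $\alpha=(\frac12,\frac12)$, $b\ge2$, $T\ge6b$ and $0<\eta\le\frac12$. Let the rewards at context $x\in[-1,1]$ be $\big(\frac{1+x}2,\frac{1-x}2\big)$. On one sequence, the rule has overload at least $\min\{1/\eta,T/2\}$. On another, it has regret at least $T\min\{\eta b,1\}/32$ against a $b$-balanced threshold policy.

The proof is in Appendix D. Tolerance $2b$ therefore requires $\eta\ge1/(2b)$, and the regret is then at least $T/64$. At the same tolerance, with $b\ge2\Gamma+6$, Theorem 1 gives $O(\sqrt{T\log N}+b\log N)$.

Queue rules can also serve as comparators. By the deterministic capacity bound of Wu et al., a queue rule with a frozen $[0,1]$-valued reward model is $O(A^2/\eta)$-balanced on every sequence for $\eta\le1$. Theorem 1 thus competes with the best of $N$ such rules, whether or not any of their models is correct.

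## 5 Related Work

In **online learning with long-term constraints**, Mannor et al. (2009) showed that one cannot in general compete with comparators that are feasible only over the whole horizon. Liakopoulos et al. (2019) require feasibility on windows of length $K$ and obtain regret $O(KT/V+\sqrt T)$ with violation $O(\sqrt{VT})$, for a parameter $V$. Sarkar and Sinha (2026) treat adversarial contexts under realizability, with violation that grows polynomially in $T$.

The closest work concerns **budget pacing**. For one budget and a null action, the bound of Braverman et al. (2025) is of order $\sqrt{AT\log N}+\sqrt{bT}$ against comparators within $b$ of even pacing. Braverman et al. (2026) improve $\sqrt{bT}$ to $b+\sqrt T$, suppressing other parameters, using a single potential that couples a mixture of comparators with a resource price. Algorithm 1 shares that idea, and we do not claim the additive rate at $S\approx\beta$ as new. The plain variant pays for changes of mixture as in Blum and Burch (2000) and Abernethy and Kale (2013). Random-walk rewards appear in the lower bound of Braverman et al. (2025).

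In **online discrepancy**, Alweiss et al. (2021) balance vectors that are fixed in advance. Liu et al. (2022) and Altschuler and Tikhomirov (2026) use walks that preserve a fixed distribution. The latter note that conditioning on earlier outputs can bias the state (their Remark 2.8), which is the difficulty that bandit feedback creates. Our sampler combines such walks with bit-by-bit rounding (Lovász et al., 1986) and regeneration (Nummelin, 1978; Mykland et al., 1995).

To our knowledge, the new results here are the sampler, the regret bounds with hard logarithmic slack under bandit feedback, and the matching dependence on slack.

## 6 Discussion and Conclusion

The main **limitation** is that agents do not react to their assignments. The learner also needs $b$ and maintains a weight for each policy. Its guarantee limits overload; underload is bounded only by $(A-1)B$, through the fact that deviations sum to zero. The lower bounds cover equal capacities.

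**Future work** could determine whether slack independent of $T$ suffices for $\sqrt T$ regret. Theorem 3 excludes this only for samplers with property (b).

Within these limits, hard workload constraints require neither i.i.d. tasks nor stable expertise. Their cost depends on how much the benchmark's workload fluctuates and how much more the learner is allowed.

## Appendix A. Balanced Sampling

### A.1 Proof of Theorem 3

*Step 1 (the procedure is well defined).* The vector $\theta^K$ is nonnegative and integral, has sum $2^K$ and mean $2^Ku$, and satisfies $\|\theta^K-2^Ku\|_\infty\le1$. Inductively, $\theta^k$ is nonnegative and integral with sum $2^k$. For $k\ge1$, its number of odd entries is even and at most $\min\{A,2^k\}$. Hence $\|w_k\|_1\le\omega_k$, the vector $\theta^0$ is a unit vector, and

$$e_{a_t}=2^{-K}\theta^K+\sum_k\epsilon_kw_k.\tag{1}$$

Moreover $\rho\ge\exp(-\sum_k\omega_k/(2\bar\omega))\ge e^{-1/2}>1/2$, so $1/(2\rho)$ is a probability. Likewise, each try is accepted with probability at least $e^{-1/2}$.

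Let $\nu$ be the product of the densities $\nu_{k,j}$. We show by induction that, given $\mathcal F_t$, the registers after round $t$ have law $\nu$. Condition on $\mathcal F_{t-1}$, which fixes $u=u_t$, and write $W'$ for the registers after the round.

*Step 2 (ignoring the report).* Order the registers by decreasing $k$ and then increasing $j$. Whether a register is tried, and with which $w_k$, depends only on earlier registers and fresh randomness. A try is a Metropolis step with a symmetric proposal, so it preserves $\nu_{k,j}$. Given everything earlier in the round, each register's new value therefore has density $\nu_{k,j}$. Thus $W'\sim\nu$.

Negating all level-$k$ registers and signs preserves their law and all acceptance decisions, and it negates $\epsilon_k$. So $\epsilon_k$ is uniform given $\theta^k$. Taking expectations in (1) proves (a).

*Step 3 (conditioning on the report).* Fix $\theta^K$ and a sign vector $(\epsilon_k)$. Together they determine every $w_k$. The joint density of $W'$ and the event that all first tries are accepted with these signs is

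$$\prod_k\tfrac12\min\{\nu_{k,0}(W'^{k,0}-\epsilon_kw_k),\ \nu_{k,0}(W'^{k,0})\}\prod_{k,\ j\ge1}\nu_{k,j}(W'^{k,j})=2^{-K}\rho\,\nu(W').$$

Multiplying by the reporting probability leaves $\frac12\,2^{-K}\nu(W')$. An agent is therefore reported with probability $1/2$. Given this event, $\theta^K$ keeps its law, the signs are independent and uniform, and $W'\sim\nu$ independently of both. By (1), for every measurable set $E$,

$$\Pr(o_t=a,\ W'\in E)=\tfrac12u_a\,\nu(E).$$

Summing over $a$ and subtracting from Step 2 gives $\Pr(o_t=\bot,\ W'\in E)=\frac12\nu(E)$. This proves (b) and completes the induction.

*Step 4 (workload error).* The probability of any failure is at most $TK2^{-3K-1}\le1/(2T)$. Let $V_t$ be the sum of all registers after round $t$. Without failures, (1) gives

$$\Big\|\sum_{t'\le t}(e_{a_{t'}}-u_{t'})\Big\|_\infty\le\|V_t\|_\infty+\|V_0\|_\infty+T2^{-K}.$$

Each $V_{t,a}$ is a sum of independent Laplace variables whose squared scales total at most $4\bar\omega^2K+12\bar\omega K\le8\bar\omega^2K$. Put $\zeta=1/(4\bar\omega)$. Since $-\log(1-x)\le4x/3$ on $[0,1/4]$,

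$$\mathbb Ee^{\pm\zeta V_{t,a}}=\prod_{k,j}(1-\zeta^2\sigma_{k,j}^2)^{-1}\le e^{2K/3}\le2T.$$

By Markov's inequality and a union bound over $a$ and $0\le t\le T$, all $|V_{t,a}|$ are at most $4\bar\omega\log(16AT^3)$, except with probability $1/(2T)$. This proves (c).

*Step 5 (optimality).* With $u_t\equiv(\frac12,\frac12)$, property (b) makes the reports i.i.d. with $\Pr(o_t=1)=1/4$. A block of $n=\lfloor\frac12\log_4T\rfloor$ rounds reports agent 1 throughout with probability at least $T^{-1/2}$. One of $\lfloor T/n\rfloor$ disjoint blocks does so with probability tending to one. The error changes by $n/2$ over that block. ∎

### A.2 Proof of Corollary 4

Theorem 3 applies after conditioning on any internal seed of the algorithm. By (b), the reports have the same law as if independent fair coins chose a set $I$ of reported rounds and each action in $I$ were drawn afresh from $u_t$. Given $I$, this is an ordinary run on a fixed subsequence. By (a) and (b), the regret equals

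$$\mathbb E\sum_t\langle\phi(x_t)-u_t,r_t\rangle=2\,\mathbb E\sum_{t\in I}\langle\phi(x_t)-u_t,r_t\rangle\le2R.\qquad∎$$

## Appendix B. Upper Bounds

The sequence is fixed, so $u_t$ is a function of earlier reports and Theorem 3 applies. The function $\varphi$ vanishes on $(-\infty,1]$, has slope $1$ on $[s+1,\infty)$, and has a $1/s$-Lipschitz derivative. It satisfies $x-1-s\le\varphi(x)\le[x-1]_+$.

### B.1 Algorithm 1

**Lemma 6.** Algorithm 1 satisfies $F_{t,a}\le b+s+h\kappa+3$ surely. For every policy $i$,

$$\mathbb E\sum_t\langle\xi_{t,i}-u_t,r_t\rangle\le\sqrt{7AT\log N}+2^{-\kappa}A\beta^2/s.$$

**Proof.** *Step 1 (workload).* Each $F_{t,a}$ rises by at most $1\le h$ per round. An agent with $n_a<\kappa$ therefore starts every round with $F_{t-1,a}<h(n_a+1)\le h\kappa$. An unblocked agent in tier $\kappa$ starts with $F_{t-1,a}<h\kappa+s+2+b$. The deviation of a blocked agent does not rise. The first claim follows by induction.

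*Step 2 (one round with tiers fixed).* Write $p=p_t$ and $\lambda=\nabla\psi(H_t)\in[0,1]^A$. The maximizer $p$ is interior because entropy has infinite slope at the boundary. Its first-order condition gives, for every $q\in\Delta_N$,

$$-\langle q-p,\hat L_{t-1}\rangle+\tau\big(\mathrm{Ent}(q)-\mathrm{Ent}(p)\big)=\langle\lambda,Z_{t-1}(q-p)\rangle-\tau\,\mathrm{KL}(q\|p).\tag{2}$$

Let $H'=F_t-Z_tp=H_t+u_t-v_t$. Blocked coordinates have weight $1$ and remain where $\varphi$ has slope $1$. The receiving coordinate remains where $\varphi$ vanishes. Hence $\psi(H')=\psi(H_t)-m_t$ and $\nabla\psi(H')=\lambda$.

Every coordinate of $Z_t(q-p)$ is at most $b\|q-p\|_1$ in absolute value. Smoothness of $\varphi$ and Pinsker's inequality give

$$\psi(F_t-Z_tq)\le\psi(H_t)-m_t-\langle\lambda,Z_t(q-p)\rangle+(\tau-\tau_0)\,\mathrm{KL}(q\|p).\tag{3}$$

Let $\tilde G_t$ be $G_t$ computed with the old tiers, and let $f=\Xi_t^\top(\hat\ell_t+\lambda)\ge0$. Adding (2) and (3), and using $(Z_t-Z_{t-1})(q-p)=\Xi_t(q-p)$, we get

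$$\tilde G_t(q)-G_{t-1}(p)\le-\langle v_t,\hat\ell_t\rangle-m_t-\langle q-p,f\rangle-\tau_0\,\mathrm{KL}(q\|p).$$

The maximum of the last two terms over $q$ is

$$\langle p,f\rangle+\tau_0\log\sum_ip_ie^{-f_i/\tau_0}\le\frac1{2\tau_0}\sum_ip_if_i^2,$$

because $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Applying Jensen's inequality to each $f_i^2$ yields

$$\max\tilde G_t-\max G_{t-1}\le-\langle v_t,\hat\ell_t\rangle-m_t+\frac1{2\tau_0}\sum_av_{t,a}(\hat\ell_{t,a}+\lambda_a)^2.\tag{4}$$

*Step 3 (raising a tier).* Suppose agent $a$ moves from tier $n$ and weight $\Lambda$ to tier $n+1$ and weight $2\Lambda$. By Step 1, $h(n+1)\le F_{t,a}\le h(n+1)+1$. For every $q$, the agent's old penalty is at least

$$\Lambda(h-b-1-s)=\Lambda(2b+\beta^2/s).$$

Its new penalty is at most $2\Lambda\varphi(1+b)\le2\Lambda b$, and the entropy term rises by at most $\Lambda\beta^2/s$. Thus $G_t\le\tilde G_t$ pointwise.

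*Step 4 (summation).* Put $\ell_{t,a}=1-r_{t,a}$. By Theorem 3(b), $\mathbb E[\hat\ell_{t,a}\mid\mathcal F_{t-1}]=\ell_{t,a}\mathbf 1\{u_{t,a}>0\}$. If $u_{t,a}>0$, then $v_{t,a}\le u_{t,a}$ and $\mathbb E[\hat\ell_{t,a}^2\mid\mathcal F_{t-1}]\le2/u_{t,a}$. Therefore the sum in (4) has expectation at most $2A+3$, and

$$\mathbb E[\langle v_t,\hat\ell_t\rangle+m_t]\ge\mathbb E\langle u_t,\ell_t\rangle,\qquad \mathbb E\hat L_{T,i}\le\sum_t\langle\xi_{t,i},\ell_t\rangle.$$

Also $\max G_0=\tau_0\log N+2^{-\kappa}A\beta^2/s$ and $\max G_T\ge-\hat L_{T,i}$. Summing (4) bounds the regret by

$$\tau_0\log N+\frac{(2A+3)T}{2\tau_0}+\frac{2^{-\kappa}A\beta^2}{s}.$$

The first two terms total $\sqrt{(4A+6)T\log N}\le\sqrt{7AT\log N}$. ∎

### B.2 The Plain Variant

**Lemma 7.** The plain variant satisfies $F_{t,a}\le b+3$ surely. For every policy $i$, $\ \mathbb E\sum_t\langle\xi_{t,i}-u_t,r_t\rangle\le2\sqrt{3AbT\log N}$.

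**Proof.** An agent with $F_{t-1,a}\ge b+2$ is blocked, which gives the first claim. With $\psi\equiv0$, inequality (4) holds with $\lambda=0$, with $\tau$ in place of $\tau_0$, and without $-m_t$. As in Step 4, the regret is at most $\tau\log N+AT/\tau+\mathbb E\sum_tm_t$.

Let $\Psi_t=\sum_a[H_{t,a}-1]_+$, so that $\Psi_1=0$. Since $H_{t+1}=H_t+u_t-v_t-Z_t(p_{t+1}-p_t)$,

$$\Psi_{t+1}\le\Psi_t-m_t+Ab\,\|p_{t+1}-p_t\|_1.$$

The weights are exponential, so $p_{t+1,i}\ge p_{t,i}(1-\langle\xi_{t,i},\hat\ell_t\rangle/\tau)$. Hence $\|p_{t+1}-p_t\|_1\le2\langle v_t,\hat\ell_t\rangle/\tau$, which has expectation at most $2/\tau$. Thus $\mathbb E\sum_tm_t\le2AbT/\tau$, and the regret is at most $\tau\log N+3AbT/\tau$. ∎

### B.3 Proof of Theorem 1

Put $x=S/\beta$. If $x\le2$, take $s=S/2$ and $\kappa=0$. Otherwise take $s=\beta$ and $\kappa=\lfloor(x/2-1)/7\rfloor$, and note that $h\le4b+2\beta\le7\beta$. In both cases $s+h\kappa\le S/2$.

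The last term of Lemma 6 is $2A\beta/x$ in the first case and at most $2^{8/7-x/14}A\beta$ in the second. Each is at most $40(A\beta/x)e^{-x/40}$. Run this version of Algorithm 1 or the plain variant, whichever has the smaller bound.

By Theorem 3(a), $\mathbb Er_{t,a_t}=\mathbb E\langle u_t,r_t\rangle$, so the regret bounds carry over to realized assignments. On the event in Theorem 3(c),

$$D_{t,a}\le b+S/2+3+\Gamma\le b+S.$$

To make this hold surely, abandon the run at the first assignment that would violate it, and from then on select an agent with the smallest $D_{t-1,a}$. That deviation is at most $0$, so the tolerance is never exceeded. The switch has probability at most $1/T$ and costs at most $1$ in expectation. ∎

## Appendix C. Lower Bounds

### C.1 Reduction to One Dimension

Put $k=\lfloor\log_2N\rfloor$, $m=Ab$ and $M=A(b+S)$. Note that $k\asymp\log N$. We use $2^k$ policies, padded with duplicates.

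Split the agents into two halves with rewards $(1+\delta_t)/2$ and $(1-\delta_t)/2$, where $|\delta_t|\le1$. The context is $\delta_t$, so the learner knows $r_t$ before acting.

The learner's *position* is the expected number of tasks given to the first half minus the expected number given to the second. It is a deterministic function of the contexts so far, and the tolerance confines it to $[-M,M]$. A policy that is uniform within each half is $b$-balanced exactly when its position stays in $[-m,m]$.

We hold the gap constant on blocks of $L=\lceil2m\rceil\le3m$ rounds. Within a block, a policy can move between any two points of $[-m,m]$. If block $j$ has gap $\delta_j$ and ends at position $y_j$, with $y_0=0$, define the *gain* over $J$ blocks as

$$\sum_{j=1}^J\delta_j(y_j-y_{j-1})=\delta_Jy_J-\sum_{j<J}y_j(\delta_{j+1}-\delta_j).\tag{5}$$

Regret is half the difference in gains. In unused rounds the gap is $0$ and the policies play $\alpha$.

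### C.2 Theorem 2(a) for $S\le b\sqrt k/16$

Fix integers $n,g\ge1$. Start a walk $X$ at $0$ on $\{-g,\dots,g\}$. In the interior it moves by a fair coin, and at $\pm g$ it makes a forced inward step. Stop just after coin number $kn$. Each successive value of the walk defines a block with gap $X/g$, giving at most $3kn$ blocks.

Let $V$ count the forced steps. A coin raises $X^2$ by $1$ in conditional expectation, and a forced step lowers it by $2g-1$. Hence $\mathbb EV\le kn/g$.

In (5), coin steps contribute zero to the learner's expected gain. That gain is therefore at most $M\,\mathbb E[V/g+|\delta_J|]$.

For $\pi\in\{\pm1\}^k$, let policy $\pi$ be at $-m\pi_{\lceil i/n\rceil}$ just before coin $i$. Before a forced step, and at the end, let it be at $m\,\mathrm{sign}(X)$. With coins $\epsilon_i$, its gain is

$$\frac mg\sum_i\pi_{\lceil i/n\rceil}\epsilon_i+m\big(V/g+|\delta_J|\big).$$

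Khintchine's inequality gives $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt n/2$. Choosing the best $\pi$ and writing $\rho=\sqrt n/g$, we find a sequence with

$$2R_T\ge A\big(bk\rho/2-Sk\rho^2-S\big).$$

Let $n_{\max}=\lfloor T/(3kL)\rfloor$. The assumption on $T$ gives $n_{\max}\ge\max\{1,T/(18Abk)\}$. Put $\rho_*=\min\{b/(4S),\sqrt{n_{\max}}\}$. If $\rho_*\ge1$, take $g=1$ and $n=\lfloor\rho_*^2\rfloor$. Otherwise take $n=1$ and $g=\lceil1/\rho_*\rceil$.

In both cases $\rho_*/2\le\rho\le\rho_*$, so $2R_T\ge A(bk\rho_*/8-S)$. The assumption on $S$ implies $S\le bk\rho_*/16$. Therefore

$$R_T\ge\frac{Abk\rho_*}{32}\ge\frac1{32}\min\Big\{\frac{Ab^2k}{4S},\ \sqrt{\frac{AbkT}{18}}\Big\}\ge c\,P_C(S).$$

### C.3 Theorem 2(a) for $b\sqrt k/16<S\le\beta\log T$

We raise the scale of the gap in stages. To keep its regret small, the learner must move further in the same direction at every stage.

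*Step 1 (one stage).* Let $g=\lceil2\sqrt k\rceil$ and $U=mk/(2g)\ge m\sqrt k/6$. Coins $\epsilon\in\{\pm1\}^k$ drive a walk $X_0=0,X_1,\dots,X_k$ that is absorbed at $\pm g$. A stage of scale $\Lambda\le1$ has blocks $i=0,\dots,k$ with gaps $\Lambda(1+X_i/g)/2\in[0,\Lambda]$.

Policy $\pi\in\{\pm1\}^k$ starts and ends each stage at $0$, and ends block $i-1$ at $-m\pi_i$. Its gain in the stage is

$$\frac{\Lambda U}{k}\sum_{i=1}^k\pi_i(X_i-X_{i-1})\ \ge\ -\Lambda U.$$

For $\pi=\epsilon$ this gain is nonnegative. Under uniform coins its mean is at least $\frac34\Lambda U$, because absorption has probability at most $k/g^2\le1/4$.

Let the learner's position change by $Ud(\epsilon)$ during the stage. The gaps form a martingale in $[0,\Lambda]$. Applying (5) to positions measured from the start of the stage, its expected gain in the stage is at most $\Lambda U\,\mathbb E[d]_+$.

*Step 2 (an invariant).* Let $\Lambda_0=e^{-15M/U}$, and suppose that $R_T\le\Lambda_0U/32$ on every sequence. We build a sequence stage by stage. A stage that starts at learner position $y$ has scale $\Lambda=\Lambda_0e^{15y/U}\le1$. Positions are deterministic, so the resulting sequence is fixed in advance.

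We maintain three conditions at the start of each stage, all of which hold initially:

- $\Lambda\ge\Lambda_0$;
- the learner's total gain is at most $\Lambda U/8$;
- every policy's total gain is at least $-\Lambda U/16$.

*Step 3 (choosing the coins).* Let $\Lambda Uw(\epsilon)$ be the learner's total gain after the stage. The sequence could be completed with zero gaps at that point, so comparison with policy $\pi=\epsilon$ gives $w\ge-1/8$ and $\mathbb Ew\ge5/8$. Step 1 gives $\mathbb Ew\le1/8+\mathbb E[d]_+$.

If $d<(w+1)/4$ held for all $\epsilon$, we would get $\mathbb Ew\le1/8+(\mathbb Ew+1)/4$, that is, $\mathbb Ew\le1/2$. So some $\epsilon$ has $d\ge(w+1)/4>1/5$, and we choose it.

The scale is then multiplied by $e^{15d}\ge85d\ge\max\{17,32d\}$. The learner's total gain is at most $4d\Lambda U$, and every policy's is at least $-17\Lambda U/16$. All three conditions are preserved.

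*Step 4 (conclusion).* Each stage raises the position by more than $U/5$, so it exceeds $M$ after $\lceil5M/U\rceil$ stages. Since $M/U\le6+6S/(b\sqrt k)=O(\log T)$, these stages take $O(Abk\log T)$ rounds and fit in the horizon. This is a contradiction. Hence, on some sequence,

$$R_T>\frac{\Lambda_0U}{32}\ge\frac{Ab\sqrt k}{192}\exp\Big(-90-\frac{90S}{b\sqrt k}\Big).$$

In this range $Ab^2k/S\le16Ab\sqrt k$, so the right side is at least $c\,P_C(S)$. ∎

### C.4 Theorem 2(b)

We use Theorem 5.1 of Auer et al. (2002): for $A$ arms and horizon $T'$, there is a distribution over reward sequences on which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{AT'},T'\}$ against the best arm.

Take $n=\lfloor\log N/\log A\rfloor$ phases, each of length $T'=A\lfloor T/(An)\rfloor\ge\max\{A,T/(2n)\}$. For $\pi\in\{1,\dots,A\}^n$, let policy $\pi$ assign task $t$ of phase $j$ to agent $t+\pi_j$ modulo $A$. In unused rounds, rewards are zero and policies play $\alpha$. There are at most $N$ such policies, and all are $1$-balanced.

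After rotating the agents' labels in each round, every phase is an ordinary $A$-armed bandit problem. Independent copies of the hard distribution give $R_T\ge\frac n{20}\sqrt{AT/(2n)}$ on some sequence. ∎

## Appendix D. Proof of Proposition 5

If $x_t=1$ throughout, the rule selects agent 1 until its overload reaches $1/\eta$ or the horizon ends. This gives the first claim.

For the second, let $L=\lfloor\min\{b,1/\eta\}/2\rfloor\ge\min\{b,1/\eta\}/4$ and $q_t=Q_{t,1}-Q_{t,2}$. The context $\eta(q_t+\frac12)$ makes the rule select agent 1, and $\eta(q_t-\frac12)$ makes it select agent 2. The rule is deterministic on these contexts, so we can prescribe its choices in advance.

First have it select agent 2 for $2L$ rounds, giving $Q=(0,L)$. Then repeat a cycle of $2L$ selections of agent 1 followed by $2L$ selections of agent 2. At least $T/(8L)$ full cycles fit, because $T\ge12L$. Set $x_t=0$ in the remaining rounds. All contexts lie in $[-1,1]$.

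Each half-cycle presents the contexts $\eta(j+\frac12)$ for $j=-L,\dots,L-1$, in increasing order in the first half and decreasing order in the second. The rule therefore earns exactly $2L$ per cycle.

Consider the policy that selects agent 1 when $x>0$, selects agent 2 when $x<0$, and splits evenly at $0$. It earns $2L+\eta L^2$ per cycle and the same as the rule outside the cycles. Its deviation never exceeds $3L/2\le b$. The regret is thus at least $\eta LT/8\ge T\min\{\eta b,1\}/32$. ∎

## References

- J. Abernethy and S. Kale. Adaptive market making via online learning. *NeurIPS*, 2013.
- D. J. Altschuler and K. Tikhomirov. Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.
- R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
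- A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
- M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*, 2019.
- Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
- L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.
- S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *Journal of Machine Learning Research*, 2009.
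- P. Mykland, L. Tierney, and B. Yu. Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, 1995.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978.
- D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
- S. Wu, S. Kher, and P. Smyth. Learning to assign prediction tasks to agents with capacity constraints. arXiv:2605.27999, 2026.
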